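# WHICH COPULA MODELS ADMIT AN ORACLE INEQUALITY IN TOTAL VARIATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary class of copulas with unknown continuous marginals, and ask how many observations are needed for an oracle inequality in total variation. When misspecification is measured between joint distributions, the answer is the sum of the metric entropy of the class and its *resolution*, the fineness of the contingency tables needed to tell its members apart. This holds in each fixed dimension, up to logarithmic factors, powers of the accuracy and of the oracle constant, and rescaling of these two parameters. No density, smoothness or Vapnik-Chervonenkis condition is imposed. The upper bound is attained by a minimum distance estimate based on an edit distance between rank patterns. When misspecification is measured between the copulas themselves, we show that an oracle inequality with uniformly vanishing remainder exists if and only if the class is totally bounded.

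## 1. Introduction

Let $H$ be a distribution on $\mathbb R^p$, $p\ge2$, whose marginals $F_1,\dots,F_p$ are continuous. By Sklar (1959), there is a unique copula $C$ with $H(x)=C(F_1(x_1),\dots,F_p(x_p))$. A semiparametric copula model proposes a class $\mathcal C=\{C_\alpha:\alpha\in\Xi\}$ for $C$ and leaves the marginals free. As the model is rarely exact, one wants an estimate whose error is at most a multiple of the approximation error plus a small remainder.

With known marginals, the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) gives such an oracle inequality in total variation, under an entropy or a Vapnik-Chervonenkis (VC) condition. Biau and Wegkamp (2005) carried the method over to unknown marginals. They assume that the true copula density is bounded, that the Yatracos sets form a VC-class, and that the tubes of width about $n^{-1/2}$ around their boundaries are contained in small sets from a second VC-class.

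Later work has treated empirical copula processes indexed by functions [van der Vaart and Wellner (2007), Radulović, Wegkamp, and Zhao (2017)] and smoothness classes of copula densities [Autin, Le Pennec, and Tribouley (2010)]. Minimum distance estimates for weaker discrepancies are studied by Tsukahara (2005), Alquier et al. (2023), and Okhrin and Zografos (2026). We know of no earlier necessary and sufficient condition for a general class. For ordinary distribution estimation, finite entropy is not necessary, as the normal location family shows, and Lechner and Ben-David (2024) rule out a characterization by any dimension in a sense that they make precise.

The purpose of this paper is to show that unknown marginals make a characterization possible. Two quantities matter. The first is the metric entropy of $\mathcal C$. The second is its resolution, the least $m$ such that distant members of $\mathcal C$ have distant contingency tables for all choices of two grids of mesh at most $1/m$. When misspecification is measured between joint distributions, Theorem 4.1 states that

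$$\text{sample size needed for an oracle inequality}\ \approx\ \text{entropy}+\text{resolution}.$$

The two sides agree up to logarithmic factors when the dimension, the oracle constant and the accuracy are held fixed, the last two being rescaled from one side to the other. The resolution enters linearly. Thus features of size close to $1/n$ can be exploited, although the empirical marginals are only accurate to $n^{-1/2}$.

The theorem does not identify the optimal power of the accuracy. Under adversarial corruption, Proposition 4.4 gives a lower bound without that loss. For the form of the inequality used by Biau and Wegkamp, required uniformly over all true copulas, we obtain an exact qualitative characterization and quantitative bounds that differ by a power (Theorem 4.5 and Corollary 4.6). We make no claim of computational efficiency.

Several ingredients are borrowed. The selection rule is that of Yatracos, and the robustness of minimum distance rules goes back to Donoho and Liu (1988). Our distance between rank distributions is modeled on the $\bar d$ distance of Ornstein (1974). The lower bound uses moment matching [Lepski, Nemirovski, and Spokoiny (1999), Wu and Yang (2019)], and a reduction to ranks by Ramsey's theorem in the manner of Moran, Snir, and Manber (1985).

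Section 2 defines the estimate. Section 3 proves the two inequalities that relate ranks to contingency tables. Section 4 contains the main result and two examples.

## 2. Minimum distance estimation from ranks

Throughout, $H$ and $H'$ have continuous marginals, and copulas may be singular. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, which is half the $L_1$ distance when densities exist. The distance between the semiparametric models attached to two copulas is

$$\rho(C,C')=\inf\big\{\|H-H'\|:\ H\text{ has copula }C,\ H'\text{ has copula }C'\big\}.$$

Lemma 3.2 will show that $\rho$ is a metric. The loss $\ell$ denotes either $\rho$ or the total variation distance. Every statement involving $\ell$ holds for both choices.

The *rank pattern* of $n$ points in $\mathbb R^p$ is the array $R=(R_{ij})$, where $R_{ij}$ is the rank of point $i$ in coordinate $j$. Let $e(R,R')$ be the least number of indices $i$ that must be deleted so that $R$ and $R'$ order the remaining indices identically in every coordinate. This is a metric on a finite set. Define

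$$D_n(C,C')=\frac1n\min\mathbb E\,e(R,R'),$$

where the minimum is over all couplings of the patterns of $n$-samples from $C$ and $C'$. Then $D_n$ is a pseudometric, and

$$D_n(C,C')\le D_{n+1}(C,C')\le\rho(C,C')\le\|C-C'\|.\tag{1}$$

For the first inequality, remove a uniformly chosen index from an optimal coupling. For the second, couple each observation from $H$ maximally with one from $H'$.

Let $\{C_1,\dots,C_M\}\subset\mathcal C$ be an $r$-net of $\mathcal C$ for $D_n$. By Kantorovich duality, for $a<b$ there is a function $f_{ab}$ of the rank pattern such that

$$|f_{ab}(R)-f_{ab}(R')|\le\frac{e(R,R')}n,\qquad \mathbb E_{C_a}f_{ab}-\mathbb E_{C_b}f_{ab}=D_n(C_a,C_b).$$

These functions take the place of the Yatracos sets. Given the observed pattern $R$, put

$$\Delta_\gamma=\max_{a<b}\big|f_{ab}(R)-\mathbb E_{C_\gamma}f_{ab}\big|.$$

The *minimum distance estimate* $\widehat C_n$ is a member $C_\gamma$ of the net that minimizes $\Delta_\gamma$.

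We call a sample *$\eta$-corrupted* if at most $\eta n$ observations have been replaced, in a possibly random way that may depend on the whole sample. Ties are broken by index. Finally, for $K\ge1$, let

$$\phi_n(K,\alpha)=\sup_{\beta\in\Xi}\big\{\ell(C_\alpha,C_\beta)-KD_n(C_\alpha,C_\beta)\big\}.$$

**Lemma 2.1.** *Let the data be an $\eta$-corrupted sample from a distribution with arbitrary copula $C$. For every $\alpha\in\Xi$,*

$$\mathbb E\,D_n(\widehat C_n,C_\alpha)\le2\rho(C,C_\alpha)+2\eta+3r+2\sqrt{\frac{\log M}n}.\tag{2}$$

*Consequently, for every $K\ge1$,*

$$\mathbb E\,\ell(\widehat C_n,C_\alpha)\le K\Big(2\rho(C,C_\alpha)+2\eta+3r+2\sqrt{\frac{\log M}n}\Big)+\phi_n(K,\alpha).\tag{3}$$

*Proof.* Let $R^0$ be the pattern before corruption, and put $S=\max_{a<b}|f_{ab}(R^0)-\mathbb E_Cf_{ab}|$. Changing one observation changes $f_{ab}(R^0)$ by at most $1/n$. By McDiarmid (1989), the centered variables are sub-Gaussian with variance factor $1/(4n)$, so $\mathbb ES\le\sqrt{\log M/n}$.

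Choose $\gamma$ with $D_n(C_\gamma,C_\alpha)\le r$. Then $\Delta_\gamma\le\eta+S+D_n(C,C_\alpha)+r$. The function attached to the pair $\widehat C_n,C_\gamma$ shows that $D_n(\widehat C_n,C_\gamma)\le2\Delta_\gamma$. The triangle inequality and (1) give (2), and (3) follows from the definition of $\phi_n$. □

It remains to understand which differences between copulas $D_n$ detects, and whether another estimate could exploit more.

## 3. Two inequalities relating ranks and contingency tables

A *grid* consists of knots $0=a_{j0}\le a_{j1}\le\dots\le a_{jk}=1$ on each axis $j$. Its *mesh* is the largest gap between consecutive knots. Its index map $\kappa=(\kappa_1,\dots,\kappa_p)$ is given by $\kappa_j(u)=l$ when $a_{j,l-1}<u_j\le a_{jl}$. For $U\sim C$, the law of $\kappa(U)$ is the contingency table of $C$. For an integer $m\ge1$, define

$$\rho_m(C,C')=\inf\big\|\mathcal L(\kappa(U))-\mathcal L(\kappa'(V))\big\|,\qquad U\sim C,\ V\sim C',$$

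where the infimum is over all pairs of grids of mesh at most $1/m$. The two grids need not coincide. Clearly $\rho_m$ is nondecreasing in $m$.

**Theorem 3.1.** *For all copulas $C,C'$ and all $m,n\ge1$,*

$$\rho_m(C,C')-4\sqrt{\frac{pm\log(n+1)}n}\ \le\ D_n(C,C')\ \le\ \rho_m(C,C')+\frac{pn}m.$$

*Proof.* For the upper bound, fix two grids. Take independent pairs $(U_i,V_i)$ for which $\mathbb P\{\kappa(U_i)\ne\kappa'(V_i)\}$ is the distance between the tables. Delete $i$ if this event occurs, or if $\kappa_j(U_i)=\kappa_j(U_{i'})$ for some $j$ and some $i'\ne i$. The latter has probability at most $pn/m$. The remaining points are ordered by their grid indices in both samples.

For the lower bound, lift an optimal coupling of the patterns to a coupling of samples $U_1,\dots,U_n$ and $V_1,\dots,V_n$. Denote their empirical measures by $P_n$ and $P_n'$. Let $I$ be a set of $n-e(R,R')$ indices that are ordered identically.

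For each $j$, the points $(U_{ij},V_{ij})$, $i\in I$, lie on a strictly increasing polygonal curve from $(0,0)$ to $(1,1)$. For $0\le l\le2m$, let $(a_{jl},b_{jl})$ be the point of the curve with $a_{jl}+b_{jl}=l/m$. For $i\in I$, we have $U_{ij}\le a_{jl}$ if and only if $V_{ij}\le b_{jl}$.

We now round these knots. Put $h=1/(mn)$ and

$$\tilde a_{jl}=h\lfloor a_{jl}/h\rfloor,\qquad\tilde b_{jl}=l/m-\tilde a_{jl}.$$

The increments of $\tilde a_{j\cdot}$ belong to $\{0,h,\dots,nh\}$. Hence we obtain a random pair $\widehat g$ of grids of mesh at most $1/m$, with at most $(n+1)^{2pm}$ possible values.

Fix a possible value $g$, with index maps $\kappa,\kappa'$. Choose a set $B$ of cells with $C\{\kappa\in B\}-C'\{\kappa'\in B\}\ge\rho_m(C,C')$. Define

$$T=\bigcup_{j}\bigcup_{0<l<2m}\{u:\tilde a_{jl}<u_j\le\tilde a_{jl}+h\},\qquad T'=\bigcup_{j}\bigcup_{0<l<2m}\{v:\tilde b_{jl}-h<v_j\le\tilde b_{jl}\}.$$

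The marginals are uniform, so $C(T)$ and $C'(T')$ are at most $2p/n$. The sets $E_g=\{\kappa\in B\}\setminus T$ and $E'_g=\{\kappa'\in B\}\cup T'$ therefore satisfy

$$C(E_g)-C'(E_g')\ge\rho_m(C,C')-4p/n.$$

Take $g=\widehat g$ and $i\in I$. If $U_i\notin T$ and $V_i\notin T'$, then rounding has changed no comparison with a knot, and $\kappa(U_i)=\kappa'(V_i)$. Thus $U_i\in E_{\widehat g}$ implies $V_i\in E'_{\widehat g}$, and

$$\frac{e(R,R')}n\ge P_n(E_{\widehat g})-P'_n(E'_{\widehat g})\ge\rho_m(C,C')-\frac{4p}n-\max_g(C-P_n)(E_g)-\max_g(P_n'-C')(E_g').$$

By Hoeffding's lemma, each maximum has expectation at most $x=\sqrt{pm\log(n+1)/n}$. If $x\le1/4$, then $4p/n\le2x$ and the bound follows. If $x>1/4$, it is trivial. □

**Lemma 3.2.** *We have $\rho_m\uparrow\rho$ and $D_n\uparrow\rho$ pointwise, and $\rho$ is a metric.*

*Proof.* Let $\rho_\infty=\lim_m\rho_m(C,C')$. By Theorem 3.1 and (1), $\rho_\infty\le\lim_nD_n\le\rho$. We show that $\rho\le\rho_\infty$.

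For each $m$, take nearly optimal grids and a coupling with $\mathbb P\{\kappa(U)=\kappa'(V)\}\ge1-\rho_\infty-1/m$. Repeating the knot 1 if necessary, we may assume that the grids have equally many knots. Join the pairs of corresponding knots on axis $j$ by a polygon, and write it as $(F_j^m(x),x-F_j^m(x))$, $0\le x\le2$. Both components are nondecreasing and 1-Lipschitz. When the grid indices agree, $|U_j-F^m_j(U_j+V_j)|\le1/m$.

Along a subsequence, the $F_j^m$ converge uniformly to functions $F_j$ and the couplings converge weakly. By the portmanteau theorem, under the limit coupling,

$$\mathbb P\{U_j=F_j(U_j+V_j)\text{ for all }j\}\ge1-\rho_\infty.$$

Both $F_j$ and $G_j(x)=x-F_j(x)$ are continuous distribution functions on $[0,2]$. The vectors of quantiles $(F_j^-(U_j))_j$ and $(G_j^-(V_j))_j$ have copulas $C$ and $C'$. On the displayed event they both equal $U+V$ almost surely, since a distribution function has only countably many flat levels. Hence $\rho\le\rho_\infty$.

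The triangle inequality passes from $D_n$ to $\rho$. If $\rho(C,C')=0$, all rank distributions agree, and consistency of the empirical copula gives $C=C'$. □

Theorem 3.1 does not imply that structure finer than $1/n$ is invisible. Two observations already share a slab of width $1/m$ when $n$ is of order $\sqrt m$, and their order carries information. The next theorem shows that a small misspecification can imitate this information.

**Theorem 3.3.** *Let $L=\lceil\log_2(4pm)\rceil$, and suppose that*

$$\xi=4pL^2(16n/m)^{1/p}\le1.$$

*For all copulas $C,C'$ and every $\tau>\rho_m(C,C')$, there are random copulas $\widetilde C,\widetilde C'$, taking finitely many values, such that*

$$\mathbb E\,\rho(\widetilde C,C)\le\xi,\qquad\mathbb E\,\rho(\widetilde C',C')\le\xi+\tau,$$

*and the unconditional laws of the rank patterns of $n$-samples from $\widetilde C$ and $\widetilde C'$ are within $1/4$ in total variation.*

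*Proof.* Put $A=(m/16n)^{1/p}$ and $\theta=2L^2/A$, so that $\xi=2p\theta$. We shall give each slab a random weight, built from the following measure.

**Lemma 3.4.** *There is a finitely supported signed measure $\nu$ on $[1,A]$ with $\int t\,d|\nu|\le\theta$ and $\int t^k\,d\nu=1$ for $2\le k\le L$.*

*Proof.* Let $Q$ be a polynomial of degree less than $L$ with $Q(0)=0$. Markov's inequality for polynomials gives $\sup_{[0,A]}|Q'|\le\theta\sup_{[0,A]}|Q|$. Hence $\sup_{[0,1]}|Q|\le\theta\sup_{[0,A]}|Q|$. As $\theta<1$, it follows that $|Q(1)|\le\theta\sup_{[1,A]}|Q|$.

Equip this finite-dimensional space of polynomials with the supremum norm on $[1,A]$. The dual unit ball is the convex hull of the signed point evaluations. Thus $Q(1)=\int Q\,d\sigma$ for a finitely supported $\sigma$ with $|\sigma|([1,A])\le\theta$. Take $d\nu=d\sigma/t$. □

*The construction.* Choose grids of mesh at most $1/m$, and a coupling $(U,V)$ of $C$ and $C'$, with $\mathbb P\{\kappa(U)\ne\kappa'(V)\}\le\tau$. Put $Z=\kappa(U)$. The vector $Z+U$ has copula $C$. The law of $Z+V$ is within $\tau$ of that of $\kappa'(V)+V$, which has copula $C'$.

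Write $\nu=\nu^+-\nu^-$ and $z=1+|\nu|([1,A])$. On $[1,A]\times\{0,1\}$, define the probability measure

$$\pi_0=z^{-1}\big[(\delta_1+\nu^-)\otimes\delta_0+\nu^+\otimes\delta_1\big].$$

Let $\pi_1$ be its image under $(t,b)\mapsto(t,1-b)$.

Attach a mark $(t_{jl},b_{jl})$ to each axis $j$ and index $l$, and denote the collection of marks by $\omega$. Let $X_j^\omega$ be $Z_j+U_j$ if $b_{jZ_j}=0$, and $Z_j+V_j$ otherwise. For fixed $\omega$, set

$$\mu_\omega(B)=\mathbb E\Big[\mathbf 1_{\{X^\omega\in B\}}\prod_{j=1}^pt_{jZ_j}\Big].$$

This measure has atomless marginals and total mass $|\mu_\omega|\ge1$. Let $H_\omega=\mu_\omega/|\mu_\omega|$. We define $\widetilde C$ and $\widetilde C'$ as the copula of $H_\omega$ when the marks are independent with law $\pi_0$ and $\pi_1$, respectively.

*The perturbations are small.* For fixed $\omega$, let $q_\omega$ be the probability that all $p$ marks met by $Z$ equal $(1,0)$. Then $H_\omega$ and $\mathcal L(Z+U)$ have a common part of mass $q_\omega/|\mu_\omega|$. Their distance is therefore at most $|\mu_\omega|-q_\omega$. Under $\pi_0$, independence of the marks gives

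$$\mathbb E\big(|\mu_\omega|-q_\omega\big)\le\frac{(1+\theta)^p-1}{z^p}\le2p\theta=\xi.$$

This proves the first bound. The same argument under $\pi_1$, with $Z+V$, proves the second.

*The rank patterns are close.* Draw a Poisson process with intensity $4n\mu_\omega$. It has fewer than $n$ points with probability at most $4^{n-1}e^{-3n}\le1/16$. Otherwise, $n$ of its points, chosen in random order, form a sample from $H_\omega$. It thus suffices to show that the laws of the relative orders of the Poisson points under $\pi_0$ and $\pi_1$ are within $1/8$.

We change the law of one mark $(t,b)=(t_{jl},b_{jl})$ at a time, conditioning on all the others. The points outside the slab $\{l<x_j<l+1\}$ are independent of this mark and of the points inside. The number of points inside is Poisson with mean $tw$, where $w$ does not depend on $(t,b)$ and $w\le4nA^{p-1}\mathbb P\{Z_j=l\}$. In particular,

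$$2Aw\le\frac m2\,\mathbb P\{Z_j=l\}\le\frac12.\tag{4}$$

List the points of the slab by increasing $j$th coordinate, and then erase that coordinate. This list and the outside points determine all relative orders. Given that its length is $k$, the list has a law $\Lambda_{k,b}$ that does not depend on $t$. Moreover, $\Lambda_{k,0}=\Lambda_{k,1}$ for $k\le1$, because $b$ affects only the erased coordinate.

Put $\zeta=(\delta_1-\nu)/z$. The laws of the list under $\pi_0$ and $\pi_1$ differ by

$$\sum_{k\ge2}\Big(\int e^{-tw}\frac{(tw)^k}{k!}\,d\zeta(t)\Big)\big(\Lambda_{k,0}-\Lambda_{k,1}\big).$$

We have $|\zeta|([1,A])\le1$, and the moments of $\zeta$ of orders $2,\dots,L$ vanish. Expanding the exponential and using (4), we bound the total variation distance by

$$\sum_{k+i>L}\frac{(Aw)^{k+i}}{k!\,i!}=\sum_{k>L}\frac{(2Aw)^k}{k!}\le2^{-L}\,\frac m2\,\mathbb P\{Z_j=l\}.$$

The sum over all $j$ and $l$ is at most $pm2^{-L-1}\le1/8$. This proves Theorem 3.3. □

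## 4. Main result

An *estimate* is any copula-valued, possibly randomized function of the observations whose losses are measurable. It need not be based on ranks. We say that it *satisfies* $\mathrm O(K,\varepsilon)$ if, for an i.i.d. sample from any $H$, with copula $C$,

$$\mathbb E\,\ell(\widehat C,C_\alpha)\le K\rho(C,C_\alpha)+\varepsilon\qquad\text{for all }\alpha\in\Xi.$$

By the triangle inequality, this implies

$$\mathbb E\,\ell(\widehat C,C)\le(K+1)\inf_{\alpha\in\Xi}\ell(C_\alpha,C)+\varepsilon.\tag{5}$$

For $\ell=\rho$, (5) in turn implies $\mathrm O(K+2,\varepsilon)$, so the two formulations are equivalent. For the total variation loss, $\mathrm O(K,\varepsilon)$ asks that the copula be recovered whenever the law of the data is close to a law in the semiparametric model, even if the marginals of the two laws differ.

Let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal C$ for $\ell$, with centers in $\mathcal C$. Define the *resolution*

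$$m^*(K,\varepsilon)=\min\big\{m\ge1:\ \ell(C_\alpha,C_\beta)\le K\rho_m(C_\alpha,C_\beta)+\varepsilon\ \text{ for all }\alpha,\beta\in\Xi\big\}.$$

Either quantity may be infinite.

**Theorem 4.1.** *Let $\mathcal C$ be any nonempty class of $p$-dimensional copulas, and let $K\ge1$ and $\varepsilon>0$.*

*(i) Suppose that*

$$n\ge\frac{K^2}{\varepsilon^2}\Big(\log\mathcal N(\varepsilon/K)+p\,m^*(K,\varepsilon)\log(n+1)\Big).$$

*Then the minimum distance estimate built on a smallest $\varepsilon/K$-net for $\ell$ satisfies $\mathrm O(2K,10\varepsilon)$. For $\eta$-corrupted samples, the same inequality holds with the additional term $2K\eta$.*

*(ii) Suppose that $\varepsilon\le1$ and that some estimate based on $n$ observations satisfies $\mathrm O(K,\varepsilon)$. Then*

$$\log\mathcal N(4\varepsilon)\le pn\log(2n),\qquad m^*(2K,4\varepsilon)\le n\Big(\frac{c_pK}\varepsilon\log^2\frac{2nK}\varepsilon\Big)^p,$$

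*where $c_p$ depends only on $p$. The entropy bound requires only that $\mathbb E\,\ell(\widehat C,C)\le\varepsilon$ whenever $C\in\mathcal C$.*

*Proof.* By (1), a net for $\ell$ is a net for $D_n$. With $m=m^*(K,\varepsilon)$, Theorem 3.1 and the condition on $n$ give

$$\ell(\widehat C_n,C_\alpha)\le K\rho_m(\widehat C_n,C_\alpha)+\varepsilon\le KD_n(\widehat C_n,C_\alpha)+5\varepsilon.$$

Part (i) now follows from (2).

For part (ii), we first reduce arbitrary estimates to functions of the ranks. An *array* will mean $n$ random points of $(0,1)^p$ with almost surely no ties in any coordinate. A *rescaling* is a map $\Psi$ that acts on each coordinate by a strictly increasing function. It sends a sample from a copula to a sample with continuous marginals and the same copula.

**Lemma 4.2.** *Let $g:(\mathbb R^p)^n\to[0,1]^M$ be measurable, let $0<\delta<1$, and consider finitely many arrays. There are a random rescaling $\Psi$, independent of the arrays, and a function $\bar g$ of the rank pattern, with values in the closed convex hull of the range of $g$, such that each of the arrays $Y$ satisfies*

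$$\big|\mathbb E\,g(\Psi(Y))-\mathbb E\,\bar g(R(Y))\big|_\infty\le\delta.$$

*Proof.* Write a set $z$ of $np$ positive integers as $z_{11}<\dots<z_{1n}<z_{21}<\dots<z_{pn}$. For a pattern $R$, put

$$G(z,R)=\mathbb E\,g\big((z_{j,R_{ij}}+W_{ij})_{i,j}\big),$$

where the $W_{ij}$ are independent and uniform on $[0,1/2]$. Rounding $G(z,\cdot)$ to precision $\delta/3$ colors these sets with finitely many colors. By Ramsey's theorem, there is an infinite set $\mathcal Z$ whose $np$-subsets all have the same color. Let $\bar g=G(z^0,\cdot)$ for one such subset $z^0$.

Choose $q$ so large that, for each array, with probability at least $1-\delta/3$ the numbers $\lceil qY_{ij}\rceil$ are distinct within each coordinate. Take $y_{jl}\in\mathcal Z$, for $j\le p$ and $l\le q$, increasing in lexicographic order. Set

$$\Psi_j(u)=y_{j,\lceil qu\rceil}+W'_{j,\lceil qu\rceil}+\frac{\delta u}{6np},$$

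with independent $W'_{jl}$ uniform on $[0,1/2]$. This is a rescaling. Given an array with distinct cells, dropping the last term changes the law of $\Psi(Y)$ by at most $\delta/3$ in total variation. Once it is dropped, the conditional mean of $g$ is $G(z,R(Y))$ for some $z\subset\mathcal Z$, which is within $\delta/3$ of $\bar g(R(Y))$. □

We record a consequence. Suppose that the patterns of two arrays $Y,Y'$ have laws within $\lambda$ in total variation. Then, for any estimate and any copulas $C,C'$,

$$\sup_\Psi\Big\{\mathbb E\,\ell\big(\widehat C(\Psi(Y)),C\big)+\mathbb E\,\ell\big(\widehat C(\Psi(Y')),C'\big)\Big\}\ge(1-\lambda)\,\ell(C,C').\tag{6}$$

Indeed, let $g=\min\{\ell(\widehat C,C),\ell(C,C')\}$. The two losses are at least $g$ and $\ell(C,C')-g$. Average $g$ over any internal randomization and apply Lemma 4.2. The two expectations of $\bar g$ differ by at most $\lambda\ell(C,C')$, and we let $\delta\to0$.

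We can now bound the entropy. Let $C_1,\dots,C_M\in\mathcal C$ be more than $4\varepsilon$ apart. Let $g_a$ be the conditional probability, given the data, that $\ell(\widehat C,C_a)\le2\varepsilon$. Then $\sum_ag_a\le1$. By Markov's inequality, $g_a$ has mean at least $1/2$ under $C_a$, whatever the marginals. Lemma 4.2 gives

$$M(1/2-\delta)\le\sum_a\mathbb E_{C_a}\bar g_a(R)\le\sum_R\sum_a\bar g_a(R)\le(n!)^p.$$

Hence $M\le2(n!)^p$. A maximal such family is a $4\varepsilon$-net, which proves the first bound.

For the resolution, let $m$ be the integer part of the claimed bound. If $c_p$ is large enough, the number $\xi$ in Theorem 3.3 is at most $\varepsilon/(2K)$. This is because $L$ is at most a constant depending on $p$ times $(\log c_p)\log(2nK/\varepsilon)$.

Apply Theorem 3.3 to $C_\alpha,C_\beta$, and let $Y,Y'$ be samples from the two random copulas. Conditionally on these copulas, $\Psi(Y)$ and $\Psi(Y')$ are i.i.d. samples to which $\mathrm O(K,\varepsilon)$ applies. By (6),

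$$\tfrac34\,\ell(C_\alpha,C_\beta)\le K(2\xi+\tau)+2\varepsilon\le K\tau+3\varepsilon.$$

Letting $\tau\downarrow\rho_m(C_\alpha,C_\beta)$ gives $\ell(C_\alpha,C_\beta)\le2K\rho_m(C_\alpha,C_\beta)+4\varepsilon$. This completes the proof of Theorem 4.1. □

Combining (ii) with (i), applied with parameters $2K$ and $8K\varepsilon$, shows that one method is nearly optimal for all models.

**Corollary 4.3.** *Let $K\ge1$ and $0<\varepsilon\le1$. If some estimate satisfies $\mathrm O(K,\varepsilon)$ with $n$ observations, then the minimum distance estimate satisfies $\mathrm O(4K,80K\varepsilon)$ with at most $c\,n\log^{2p+1}(2n)$ observations, where $c$ depends only on $p,K,\varepsilon$. It does so for $\eta$-corrupted samples as well, with the additional term $4K\eta$.*

For general statistical problems, Blanc and Valiant (2025) convert robustness to misspecification into robustness to adversarial corruption at a polynomial cost in sample size. Here, allowing the constants to change, the cost is a power of $\log n$.

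Under adversarial corruption, the term $\phi_n$ in (3) is necessary at the same sample size and in every dimension.

**Proposition 4.4.** *Suppose that an estimate satisfies $\mathbb E\,\ell(\widehat C,C)\le K\eta+\varepsilon$ for all $\eta\ge0$ and all $\eta$-corrupted $n$-samples from distributions with copula $C\in\mathcal C$. Then $\phi_n(4K,\alpha)\le4\varepsilon$ for every $\alpha$.*

*Proof.* Couple samples from $C_\alpha$ and $C_\beta$ optimally, and let $\eta=2D_n(C_\alpha,C_\beta)$. With probability at least $1/2$, we have $e(R,R')\le\eta n$. On this event, move $e(R,R')$ points of the first sample within $(0,1)^p$ so that its pattern becomes $R'$. Then (6), with $\lambda=1/2$, gives $\ell(C_\alpha,C_\beta)/2\le K\eta+2\varepsilon$. □

We turn to the formulation of Biau and Wegkamp, in which both sides compare copulas in total variation:

$$\mathbb E\|\widehat C-C\|\le K\inf_{\alpha\in\Xi}\|C_\alpha-C\|+\varepsilon\qquad\text{for every }H.\tag{7}$$

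Unlike theirs, this remainder is not allowed to depend on the true copula. Define

$$W_N(C,C')=\min\mathbb E\min\{1,N|U-V|_1\},\qquad\psi_N(K)=\sup_{\alpha,\beta}\big\{\|C_\alpha-C_\beta\|-KW_N(C_\alpha,C_\beta)\big\},$$

where the first minimum is over couplings of $C$ and $C'$. A bound on $\psi_N$ is a weak form of their tube condition. Indeed, the test function $(1-N\operatorname{dist}(\cdot,A))_+$ shows that $\psi_N(1)$ is at most the supremum of the masses that candidates give to outer tubes of width $1/N$ around Yatracos sets $A$.

**Theorem 4.5.** *Let $\ell$ be the total variation distance, and let $K\ge1$.*

*(i) For all $r,N>0$ with $\mathcal N(r)<\infty$, there is an estimate satisfying (7) with constant $2K+1$ and remainder*

$$K\Big(3r+2\sqrt{\frac{\log\mathcal N(r)}n}+\frac{pN}{\sqrt n}\Big)+\psi_N(K).$$

*(ii) If an estimate based on $n$ observations satisfies (7), then $\log\mathcal N(4\varepsilon)\le pn\log(2n)$ and $\psi_{32n^2}(3K)\le3\varepsilon$.*

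*Proof.* (i) Take a smallest $r$-net. For each pair in it, choose a Kantorovich potential $g_{ab}:[0,1]^p\to[0,1]$ for $W_N$, which is $N$-Lipschitz. Minimize over $\gamma$ the criterion

$$\max_{a<b}\Big|\frac1n\sum_{i=1}^ng_{ab}\Big(\frac{R_i}{n+1}\Big)-\int g_{ab}\,dC_\gamma\Big|.$$

Let $U_i$ be the $i$th observation transformed by the true marginals. The variance of a uniform order statistic gives $\mathbb E|R_{ij}/(n+1)-U_{ij}|\le1/(2\sqrt n)$. The proof of Lemma 2.1 then applies with $W_N$ in place of $D_n$, using $W_N(C,C_\alpha)\le\|C-C_\alpha\|$ and $\mathbb ES\le\sqrt{\log\mathcal N(r)/n}+pN/(2\sqrt n)$.

(ii) The entropy bound is part of Theorem 4.1. Let $N=32n^2$, and let $(U,V)$ attain $W=W_N(C_\alpha,C_\beta)$. The event $G=\{|U-V|_1<1/N\}$ satisfies $\mathbb P(G^c)\le W$.

Put $V^*=V$ on $G$. On $G^c$, obtain $V_j^*$ from $U_j$ by the increasing map that sends $\mathcal L(U_j\mid G^c)$ to $\mathcal L(V_j\mid G^c)$. The law $C^*$ of $V^*$ is a copula with $\|C^*-C_\beta\|\le W$. Since $U_j$ and $V_j$ have the same law,

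$$\mathbb E|U_j-V_j^*|\mathbf 1_{G^c}=\int_0^1\big|\mathbb P\{U_j\le x,G\}-\mathbb P\{V_j\le x,G\}\big|\,dx\le\mathbb E|U_j-V_j|\mathbf 1_G.$$

Hence $\mathbb E|U-V^*|_1\le2/N$.

Two independent copies of $(U,V^*)$ can be ordered differently in coordinate $j$ only if their values of $U_j$ differ by at most twice the larger of their two displacements. This has probability at most $8\,\mathbb E|U_j-V^*_j|$. The rank laws under $C_\alpha$ and $C^*$ are therefore within $\binom n2\,16/N\le1/4$. By (6) and (7), $\frac34\|C_\alpha-C^*\|\le KW+2\varepsilon$. It follows that $\|C_\alpha-C_\beta\|\le3KW+3\varepsilon$. □

Thus a tube condition is sufficient at widths of order $n^{-1/2}$ and necessary at widths of order $n^{-2}$. We do not close this gap for (7). The qualitative question, however, has an exact answer for both losses.

**Corollary 4.6.** *For any nonempty class $\mathcal C$, the following are equivalent:*

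- *(a) $\mathcal C$ is totally bounded for $\ell$.*
- *(b) Some sequence of estimates has $\mathbb E\,\ell(\widehat C,C)\to0$ uniformly over all $H$ with copula $C\in\mathcal C$.*
- *(c) There are estimates and numbers $\varepsilon_n\to0$ with $\mathbb E\,\ell(\widehat C,C)\le3\inf_\alpha\ell(C_\alpha,C)+\varepsilon_n$ for every $H$.*

*Proof.* Clearly (c) implies (b), and the entropy bound of Theorem 4.1 shows that (b) implies (a).

Assume (a). The pseudometrics $D_n$ increase to $\rho$ by Lemma 3.2. The metrics $W_N$ increase to the total variation distance, since indicators of closed sets are decreasing limits of Lipschitz functions. By approximation with a finite net, the convergence to $\ell$ is uniform on $\mathcal C\times\mathcal C$. Now take $K=1$ in (3) if $\ell=\rho$, and in Theorem 4.5(i) otherwise. Let $r\to0$ and $N\to\infty$ slowly enough. □

**Example 1.** Let $C_\alpha$, $0\le\alpha<1$, be the bivariate Gaussian copulas. We use the parameter $s=s(\alpha)=\alpha/\sqrt{1-\alpha^2}$, so that $C_\alpha$ is the copula of $(X,sX+X')$ for independent standard normal $X,X'$. The Fisher information for $s$ is at most $2/(1+s^2)$. Hence, for $s<s'=s(\alpha')$,

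$$\|C_\alpha-C_{\alpha'}\|\le\min\Big\{1,\frac{s'-s}{1+s}\Big\}.$$

To bound $D_n$ from below, sort $k=\lceil s\rceil+2$ observations by their first coordinate and count the descents of the second. Deleting a point lowers this count by 0 or 1, so the count is 1-Lipschitz for $e$. Its mean at parameter $x$ is $\sum_{i<k}\mathbb E\,\Phi(-xS_i/\sqrt2)$, where the $S_i$ are the spacings of $k$ standard normal variables.

A given ordered pair of these variables forms a spacing of length in $[1/k,2/k]$ with probability at least a universal constant times $1/k$. The expected number of such spacings is therefore at least a constant times $k$. It follows that the derivative of the mean is bounded above by a negative universal constant on $[s,s+k]$. By (1), for a universal $c>0$,

$$D_n(C_\alpha,C_{\alpha'})\ge c\min\Big\{1,\frac{s'-s}{1+s}\Big\}\qquad\text{whenever }n\ge s+3.\tag{8}$$

In particular, $\phi_n(1/c,\alpha)=0$ when $s(\alpha)\le n-3$.

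Two observations are discordant with probability $\arccos(\alpha)/\pi\le1/(\pi s)$. Thus all members with $s\ge n^2$ lie within $1/n$ of one another for $D_n$, and the whole family has a $1/n$-net of polynomial size. By (3), there is a universal $K_0$ such that, for $n\ge3$ and every true copula $C$,

$$\mathbb E\|\widehat C_n-C\|\le K_0\Big(\inf_{\alpha:\,s(\alpha)\le n-3}\|C_\alpha-C\|+\eta+\sqrt{\frac{\log n}n}\Big).$$

No bound on the density is needed, and $1-\alpha$ may be as small as a multiple of $n^{-2}$.

For $\mathrm O(K,\varepsilon)$, this range is optimal up to logarithms. Consider the subfamily $s\le T$, with $T\ge2$. The two coordinates fall on opposite sides of a given level with probability at most $\arccos(\alpha)/\pi$. Using regular grids, the members with $s=T/2$ and $s=T$ thus have $\rho_m\le m/T$. By (8), their distance $\rho$ is at least $c/2$. For fixed $K$ and $\varepsilon\le c/16$, Theorem 4.1(ii) forces $n$ to be at least of order $T/\log^4T$. Finally, (8) shows that the full family is not totally bounded, so it admits no uniformly consistent estimate for either loss.

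**Example 2.** Let $C_0$ be the uniform distribution on the diagonal of the unit square. Let $C_1$ be uniform on the antidiagonals of the $k\ge2$ squares $[(l-1)/k,l/k]^2$. An increasing subpattern of a sample from $C_1$ has at most $k$ points, so $D_n(C_0,C_1)\ge1-k/n$ and $\rho(C_0,C_1)=1$. On the other hand, $\rho_k(C_0,C_1)=0$.

If the model $\{C_0,C_1\}$ is correct, a multiple of $\sqrt k$ observations identifies the copula with any fixed confidence, because one discordant pair suffices. For fixed $K$ and $\varepsilon<1/4$, however, $\mathrm O(K,\varepsilon)$ requires at least of order $k/\log^4k$ observations. By (3), $\mathrm O(4,\varepsilon)$ holds once $n\ge\max\{2k,12/\varepsilon^2\}$. The oracle inequality can therefore cost nearly the square of the sample size needed under a correct model, even when there are only two candidates.

## References

[1] Alquier, P., Chérief-Abdellatif, B.-E., Derumigny, A., and Fermanian, J.-D. (2023). Estimation of copulas via maximum mean discrepancy, *Journal of the American Statistical Association*, **118**, 1997-2012.

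[2] Autin, F., Le Pennec, E., and Tribouley, K. (2010). Thresholding methods to estimate copula density, *Journal of Multivariate Analysis*, **101**, 200-222.

[3] Biau, G. and Wegkamp, M. (2005). A note on minimum distance estimation of copula densities, *Statistics & Probability Letters*, **73**, 105-114.

[4] Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent, *Proceedings of the 57th ACM Symposium on Theory of Computing*.

[5] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York.

[6] Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals, *The Annals of Statistics*, **16**, 552-586.

[7] Lechner, T. and Ben-David, S. (2024). Inherent limitations of dimensions for characterizing learnability of distribution classes, *Proceedings of the 37th Conference on Learning Theory*.

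[8] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, **113**, 221-253.

[9] McDiarmid, C. (1989). On the method of bounded differences, in *Surveys in Combinatorics 1989*, Cambridge University Press, 148-188.

[10] Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity, *Journal of the ACM*, **32**, 938-949.

[11] Okhrin, O. and Zografos, K. (2026). Minimum cumulative power divergence estimation with applications to copulas, arXiv:2611.12203.

[12] Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*, Yale University Press, New Haven.

[13] Radulović, D., Wegkamp, M., and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions, *Bernoulli*, **23**, 3346-3384.

[14] Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges, *Publications de l'Institut de Statistique de l'Université de Paris*, **8**, 229-231.

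[15] Tsukahara, H. (2005). Semiparametric estimation in copula models, *The Canadian Journal of Statistics*, **33**, 357-375.

[16] Van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions, *IMS Lecture Notes-Monograph Series*, **55**, 234-252.

[17] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *The Annals of Statistics*, **47**, 857-883.

[18] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *The Annals of Statistics*, **13**, 768-774.
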